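# Sleep-aware Multi-stage Relay Networks: Phase Transitions in the Optimal Energy–Delay Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the minimum power of a sleeping relay network, over all causal policies, approaches its limit as the tolerable mean delay $D$ grows. The network is a line of $H\ge2$ fixed-power links, of which one is active at a time. Traffic is i.i.d., block fading is i.i.d. and known to the scheduler, and each wake-up costs energy $E$. For statistically identical links with a peak rate and diversity order $m\ge1$, the excess power obeys one of four laws at every load below capacity, except at one explicit critical load. Below that load there is an explicit critical energy $E_c$. The excess power is $\Theta(D^{-1})$ for $E>E_c$, it is $\Theta(D^{-1-1/m})$ for $E=E_c$, and it decays exponentially for $E<E_c$, at a rate that we find exactly. Above the critical load it is $\Theta(D^{-2})$. For two possibly unequal links with supercritical wake-up energies, at loads that their mean rates can carry, we also find the exact constant of the $1/D$ law. In that regime the gated $N$-threshold policy loses a factor of order at least $\log D$.

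## I. Introduction

### A. Background

A relay that carries delay-tolerant traffic can save energy in two ways. It can collect large batches, so that its radios wake up rarely. It can also follow the fading and transmit only on good channels, which requires waking up often. Both methods consume delay, and they pull the schedule in opposite directions.

Qi *et al.* [1] studied a two-stage half-duplex relay with random arrivals, fading, circuit power and mode-switching energy. They minimized power under a mean waiting time constraint by tuning the threshold of a gated $N$-threshold policy. Their formulation raises a more basic question: how much power can a given delay save when the policy is unrestricted?

### B. Related Works

Without switching energy, Berry and Gallager [2] showed that the excess power of a fading link with a strictly convex power–rate function is $\Omega(D^{-2})$. Neely [3] extended this bound to multiuser downlinks and attained it up to a logarithmic factor. He also obtained exponential decay for piecewise linear power functions. Further single-link cases are treated in [4], and channel-driven link selection at a buffered relay in [5].

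Without fading, Heyman [6] established the optimality of threshold control for one removable server. Tandem queues with one moving server were studied in [7] and [8], which give partial descriptions of optimal policies together with heuristics.

Sleeping and fading appear together in [9] and [10]. Krishnasamy *et al.* [10] include switching costs and approach the minimum cost subject to stability, with activation decided before the channel is seen. To our knowledge, the optimal energy–delay law under both fading and wake-up energy has not been determined.

Our proofs use several classical ideas: entry–exit hysteresis [11], the time-dependent stopping thresholds of the Cayley–Moser problem [12], and the drift arguments of [2] and [3]. A state-dependent drift that avoids a logarithmic loss also appears in dynamic pricing [13].

### C. Contributions

We work with a slotted, $H$-stage version of the model of [1]. All converses hold for every causal policy.

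- **A phase diagram.** For identical links, we prove the laws of Table I with no logarithmic gaps. The boundaries $E_c$ and $\lambda_c$ are explicit. The only load below capacity that is not covered is $\lambda=\lambda_c$.
- **A law governed by diversity.** At $E=E_c$ and $\lambda<\lambda_c$, the exponent is $1+1/m$. Nakagami fading with a peak rate therefore realizes every exponent in $(1,2]$.
- **Exact constants.** We find the decay rate of the exponential regime for any number of identical links. We find the constant of the $1/D$ regime for two possibly unequal links.
- **The price of gating.** In this two-link regime, the gated $N$-threshold policy is not order-optimal for any choice of threshold. An almost exhaustive $N$-threshold policy is asymptotically optimal.

**Table I. Optimal excess power for identical links**

| Load | Wake-up energy | Excess power |
|---|---|---|
| $\lambda<\lambda_c$ | $E>E_c$ | $\Theta(D^{-1})$ |
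| $\lambda<\lambda_c$ | $E=E_c$ | $\Theta(D^{-1-1/m})$ |
| $\lambda<\lambda_c$ | $0<E<E_c$ | $e^{-\Theta(D)}$ |
| $\lambda_c<\lambda<\lambda_{\max}$ | any $E>0$ | $\Theta(D^{-2})$ |

Section II describes the model, and Section III analyses transmission sessions. The optimization problem is stated in Section IV and solved asymptotically in Section V. Section VI gives examples, and Section VII concludes. The proofs are in the Appendix.

## II. System Model

### A. The Service Stages

Data cross links $1,\dots,H$ in order, where $H\ge2$. For $H=2$, these are the first and second service stages of [1]. Let $Q_{i,t}$ be the backlog in front of link $i$ at the start of slot $t$, and let $|Q_t|=\sum_iQ_{i,t}$. Data are divisible, buffers are unlimited, and nothing is dropped. The network starts empty and asleep.

In slot $t$, the scheduler observes the link rates $R_{1,t},\dots,R_{H,t}$ and selects a mode $s_t\in\{0,1,\dots,H\}$. In mode $0$, all links sleep. In mode $i\ge1$, only link $i$ is awake, and it sends $x_{i,t}\le\min\{R_{i,t},Q_{i,t}\}$ bits. Then $A_t$ new bits join queue $1$. A policy may use the whole past and may randomize.

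A *session* is a maximal run of slots in which one link is awake.

### B. The Traffic and Channel Model

The arrivals $A_t\ge0$ are i.i.d. with mean $\lambda>0$. They are not constant and have a finite exponential moment. Poisson traffic is an example.

The rates are independent across links, i.i.d. over slots, and independent of the arrivals. The rate $R_i$ has mean $\mu_i$ and a bounded, continuous, positive density on $(0,\bar R_i)$. Its *diversity order* $m_i\ge1$ is defined by
$$\Pr\{R_i\le y\}=\Theta(y^{m_i}),\qquad y\downarrow0 .$$
Two kinds of links are allowed.

- A *capped* link has $\bar R_i<\infty$, and its remaining mass is an atom $q_i=\Pr\{R_i=\bar R_i\}>0$ at the *peak*.
- An *uncapped* link has $\bar R_i=\infty$, no atom, and a finite exponential moment.

These assumptions hold for $R_i=\min\{\bar R_i,\ B\log(1+\gamma g)\}$, where $g$ is Gamma distributed with shape $m_i$. This includes Rayleigh fading, Nakagami fading and maximal-ratio combining. The cap represents the highest available modulation.

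In [1], one fade lasts for a whole packet. Under Rayleigh fading this gives an infinite mean service time unless the channel gain is truncated. Here a slot is one coherence block, and no truncation is needed.

### C. The Power Consumption Model

Link $i$ consumes $P_i>0$ in each slot in which it is awake, and $E_i>0$ for each session. Thus every start of a stage is charged. The constant listening power is omitted, and channel observation is free. The power and the mean delay of a policy are
$$\bar P=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\{\text{energy in slot }t\},\qquad 
\bar D=\limsup_{T\to\infty}\frac1{\lambda T}\sum_{t<T}\mathbb E|Q_t| .$$

The links are *identical* if they share $P_i$, $E_i$ and the rate distribution. We then drop the index $i$.

## III. Session Measures Analysis

In this section the links are capped but need not be identical.

### A. The Energy Loss of a Session

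Define the critical energy and the surcharge of link $i$ by
$$E_{c,i}=\frac{P_i\bar R_i}{\mu_i},\qquad \Delta_i=(E_i-E_{c,i})^+ . \tag{1}$$
If $E_i\ge E_{c,i}$, put $\tau_i=0$. Otherwise, let $\tau_i\in(0,\bar R_i)$ solve
$$\frac{\bar R_i-\tau_i}{\mathbb E\max\{R_i,\tau_i\}}=\frac{E_i}{P_i}. \tag{2}$$
The solution is unique because the left side decreases strictly from $\bar R_i/\mu_i$ to $0$. Put $p_i=P_i/\mathbb E\max\{R_i,\tau_i\}$. In both cases, $\Delta_i=E_i-p_i(\bar R_i-\tau_i)$.

Let $I_{i,t}=\mathbf 1\{s_t=i\}$. The indicators of waking up and of going to sleep are $J_{i,t}=I_{i,t}(1-I_{i,t-1})$ and $K_{i,t}=I_{i,t-1}(1-I_{i,t})$. With $M_{i,t}=\max\{R_{i,t},\tau_i\}$, define the *loss*
$$\ell_{i,t}=p_i(M_{i,t}-x_{i,t})I_{i,t}+\big[\Delta_i+p_i(\bar R_i-M_{i,t})\big]J_{i,t}+p_i(M_{i,t}-\tau_i)K_{i,t}. \tag{3}$$

**Proposition 1.** *All three terms of (3) are nonnegative, and every policy with finite mean delay satisfies*
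$$\bar P=\lambda\sum_ip_i+\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mathbb E\,\ell_{i,t}.$$

*Proof.* See Appendix A.

A link therefore avoids all loss beyond $\Delta_i$ if it wakes at a peak, sends at full rate while $R_i>\tau_i$, and sleeps when $R_i\le\tau_i$. If $\tau_i=0$, the last event has probability zero. The link must then settle for a deep fade, which is how the diversity order enters.

### B. The Wake-up Frequency

**Proposition 2.** *Under any policy with $\bar D\le D$, link $i$ wakes up at least $\lambda/(2\bar R_iD)$ times per slot on average.*

*Proof.* See Appendix B.

### C. The Mean Backlog under Threshold Acceptance

An *offered schedule* is a causal sequence of non-overlapping sessions generated from the rates and private randomness, without reference to the queues. Fix thresholds $N_i\ge\bar R_i$. Link $i$ accepts an offered session if $Q_i\ge N_i$ at its start. It then sends at full rate, and aborts the session by going to sleep if $R_i>Q_i$ in some slot.

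**Proposition 3.** *Let the offered schedule consist of i.i.d. rounds, where a round lasts $T_R$ slots and offers $V_i$ bits to link $i$. Suppose that, for some $n\ge1$ and $c_0>0$,*
$$T_R\ge c_0n,\qquad \mathbb E\,e^{c_0T_R/n}\le 1/c_0,\qquad \mathbb E V_i\ge\lambda\,\mathbb E T_R+c_0n\quad\text{for all } i.$$
*Then $\lambda\bar D\le\sum_iN_i+Cn$, where $C$ depends on $c_0$ and the model, but not on $n$ or the thresholds.*

*Proof.* See Appendix C.

## IV. Power Minimization Problem Formulation

### A. The Average Power Minimization Problem

We study
$$\mathbf{P1}:\qquad \mathcal P(D)=\inf\{\bar P:\ \bar D\le D\},$$
where the infimum is over all causal policies. The *excess power* is $\delta(D)=\mathcal P(D)-\mathcal P(\infty)$, with $\mathcal P(\infty)=\lim_{D\to\infty}\mathcal P(D)$.

The objective of [1] also charges waiting users a power proportional to the delay. With such a charge $\beta\bar D$ and a delay limit $D_0$, the optimum is $\inf_{D\le D_0}\{\mathcal P(D)+\beta D\}$. It is therefore determined by $\mathcal P$ as well.

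### B. The Critical Load

For identical links, the capacity is $\lambda_{\max}=H^{-1}\mathbb E\max_iR_i$.

For capped links with $E<E_c$, consider the following *peak rule*. An awake link stays awake while its rate exceeds $\tau$. In any other slot, a link chosen uniformly among those at their peak is woken. If there is none, the network sleeps.

Write $F=\Pr\{R\le\tau\}$. Under this rule, a session lasts $1/F$ slots and carries $\bar R+\mathbb E\{R;R>\tau\}/F$ bits on average. The mean gap between sessions is $(1-q)^{H-1}/(1-(1-q)^H)$ slots. Each link is thus offered the throughput
$$\lambda_c=\frac1H\cdot\frac{\bar RF+\mathbb E\{R;R>\tau\}}{1+F(1-q)^{H-1}/\big(1-(1-q)^H\big)}. \tag{4}$$
For capped links with $E\ge E_c$, put $\lambda_c=\mu/H$, which is the limit of (4) as $E\uparrow E_c$. For uncapped links, put $\lambda_c=0$.

## V. Problem Solution and Illustration

All asymptotic statements are for a fixed network as $D\to\infty$.

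### A. Costly Wake-ups

Write $\rho_i=\lambda/\mu_i$.

**Proposition 4.** *Let the links be capped, not necessarily identical, with $E_i\ge E_{c,i}$ for all $i$ and $\sum_i\rho_i<1$.*

*(a) For every $H\ge2$, we have $\mathcal P(\infty)=\sum_i\rho_iP_i$ and*
$$\delta(D)=\Theta\Big(\sum_i\big[\Delta_iD^{-1}+D^{-1-1/m_i}\big]\Big). \tag{5}$$

*(b) If $H=2$ and $\Delta_1,\Delta_2>0$, then*
$$\lim_{D\to\infty}D\,\delta(D)=\tfrac12(\Delta_1+\Delta_2)(1+\rho_2). \tag{6}$$

*Proof.* See Appendices D and E.

Part (a) gives the first two rows of Table I. The policies that approach (6) wait for $N$ bits and then serve each stage almost exhaustively. They then wait for the threshold again, even if data are present.

### B. Cheap Wake-ups below the Critical Load

**Proposition 5.** *Let the links be identical and capped, with $E<E_c$ and $\lambda<\lambda_c$. Let $\theta_1$ and $\theta_2=\dots=\theta_H$ be the unique positive solutions of*
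$$\mathbb E\{e^{\theta_1(R-A)};R>\tau\}=1,\qquad \mathbb E\{e^{\theta_2R};R>\tau\}=1 .$$
*Then $\mathcal P(\infty)=H\lambda p$ and*
$$\lim_{D\to\infty}\frac{-\log\delta(D)}{D}=\frac{\lambda}{\sum_{i=1}^H1/\theta_i}. \tag{7}$$

*Proof.* See Appendix F.

In this regime the delay is spent on safety stocks. Queue $i$ holds about $\theta_i^{-1}\log(1/\delta)$ bits, so that a good run of the channel is rarely cut short.

### C. Loads above the Critical Load

**Proposition 6.** *Let the links be identical, capped or uncapped, with any $E>0$. If $\lambda_c<\lambda<\lambda_{\max}$, then $\delta(D)=\Theta(D^{-2})$.*

*Proof.* See Appendix G.

For identical uncapped Rayleigh links, this covers every load below capacity. The Berry–Gallager exponent appears even though there is no power control.

### D. Comparison with the Gated Policy

In the present model, the policy of [1] runs in sub-cycles. Each sub-cycle moves the bits present at its start over link $1$ and then over link $2$, as fast as the channels allow. The next sub-cycle starts at once if $Q_1>0$. Otherwise it starts when $Q_1\ge N$, where $N\ge1$.

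**Proposition 7.** *Under the assumptions of Proposition 4(b), there is $c>0$ such that, for all large $D$, every gated $N$-threshold policy with $\bar D\le D$ has*
$$\bar P-\mathcal P(\infty)\ge c\,\frac{\log D}{D}.$$

*Proof.* See Appendix H.

## VI. Numerical Examples and Discussions

The following values are evaluations of the formulae above.

Take a Rayleigh link with $R=\min\{\ln10,\ \ln(1+10g)\}$, where $g$ is exponential with mean $1$. Then
$$\mu=e^{0.1}\int_{0.1}^1y^{-1}e^{-y}\,dy\approx1.772,\qquad E_c\approx1.30\,P .$$
The transition occurs when one wake-up costs about as much as $1.3$ coherence blocks of operation. The same radio can therefore lie in different regimes under fast and slow fading.

Next let $H=2$, and let $R$ equal $1$ with probability $1/2$ and be uniform on $(0,1)$ otherwise. Then $E_c=4P/3$ and $\lambda_{\max}=11/24$.

- For $E=8P/13$, we get $\tau=1/2$ and $\lambda_c=45/112$. The decay is exponential below this load and quadratic above it.
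- For $E=2P$, we get $\lambda_c=3/8$. Below this load, $\delta(D)\sim\frac23P(1+\frac43\lambda)/D$, and above it $\delta(D)=\Theta(D^{-2})$.

Heavier traffic thus slows the convergence in the first case and accelerates it in the second.

## VII. Conclusions

For a line of identical fixed-power links under known i.i.d. fading, wake-up energy divides the optimal energy–delay tradeoff into four regimes with explicit boundaries. At the critical energy and below the critical load, the exponent is set by the diversity order. For two links with costly wake-ups, the leading constant is explicit and gating loses an unbounded factor.

We have not treated the load $\lambda=\lambda_c$, correlated fading, or unequal links outside Proposition 4. Leading constants other than (6) and (7) remain open.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model and on parameters declared fixed, but not on $D$, $N$ or $n$. We write $\langle f\rangle$ for the limit of $T^{-1}\sum_{t<T}\mathbb Ef_t$ along a sequence of horizons on which the finitely many averages under discussion converge.

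A policy with finite delay has $\mathbb E|Q_T|=o(T)$. Indeed, $\mathbb E|Q_t|$ falls by at most $\mu_H$ per slot. If $\mathbb E|Q_T|\ge\varepsilon T$ for arbitrarily large $T$, then $\sum_{t<2T}\mathbb E|Q_t|\ge cT^2$ for those $T$, contradicting finite delay. Hence every link carries $\lambda$ bits per slot on average.

### A. Proof of Proposition 1

Nonnegativity follows from $x_{i,t}\le R_{i,t}$ and $\tau_i\le M_{i,t}\le\bar R_i$. Drop the index $i$. Using $I_t=I_{t-1}+J_t-K_t$ and $\Delta=E-p(\bar R-\tau)$, we obtain
$$PI_t+EJ_t-px_t=\ell_t+(P-pM_t)I_{t-1}+(P-p\tau)(I_t-I_{t-1}).$$
The second term on the right has mean zero, because $M_t$ is independent of $I_{t-1}$ and $p\,\mathbb EM_t=P$. The third term telescopes. Averaging over $t$ and summing over the links proves the claim. ∎

### B. Proof of Proposition 2

Consider a session of link $i$ that moves $V$ bits. If $i<H$, queue $i+1$ gains $V$ bits and is not served. If $i=H$, queue $H$ loses $V$ bits and receives none. In both cases the queue changes by at most $\bar R_i$ per slot. The session therefore contributes at least $V^2/(2\bar R_i)$ to $\sum_t|Q_t|$.

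Let $w_i=\langle J_i\rangle$. The sessions carry $\lambda$ bits per slot, so the Cauchy–Schwarz inequality gives $\lambda D\ge\lambda^2/(2\bar R_iw_i)$. ∎

### C. Proof of Proposition 3

Let $L_i(k)=\sum_{j\le i}(Q_j-N_j)$ at the start of round $k$, with $L_0=0$. Let $A(k)$ be the arrivals in that round.

A refusal or an abort on link $i$ occurs only when $Q_i<N_i$. The link therefore sends at least $\min\{V_i,Q_i-N_i\}$ bits in a round, with $Q_i$ measured at the start of the round. Hence
$$L_i(k+1)\le A(k)+\max\{L_i(k)-V_i(k),\ L_{i-1}(k)\}.$$
Since $L_i(0)\le L_{i-1}(0)$, iteration gives
$$L_i(k)\le\max_{j<k}\Big[L_{i-1}(j)+A(j)+\sum_{j<l<k}\big(A(l)-V_i(l)\big)\Big]. \tag{8}$$

The variables $A(k)/n$ and $V_i(k)/n\le\bar R_iT_R/n$ have uniformly bounded exponential moments. For every sufficiently small $\eta>0$, uniformly in $n$,
$$\mathbb Ee^{\eta A(k)/n}\le C,\qquad \mathbb Ee^{\eta(A(k)-V_i(k))/n}\le e^{-c\eta}.$$
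Exponentiate (8), bound the maximum by a sum, and apply Cauchy–Schwarz to each term. A uniform bound on $\mathbb Ee^{\eta L_{i-1}(k)/n}$ then yields a uniform bound on $\mathbb Ee^{\eta L_i(k)/(2n)}$. By induction on $i$, we get $\sup_k\mathbb EL_H(k)^+\le Cn$.

During round $k$, we have $|Q_t|\le\sum_iN_i+L_H(k)^++A(k)$. The length of the round is independent of $L_H(k)$, so the last two terms, summed over the round, have mean at most $Cn^2$. At most $1+T/(c_0n)$ rounds begin in $T$ slots, which proves the claim. ∎

### D. Proof of Proposition 4(a)

Here $\tau_i=0$ and $p_i=P_i/\mu_i$.

*Converse.* Since $\langle K_i\rangle=w_i$, (3) gives, for every $y>0$,
$$\langle\ell_i\rangle\ge\Delta_iw_i+p_i\langle R_iK_i\rangle\ge\Delta_iw_i+p_iy\,(w_i-Cy^{m_i}).$$
Choose $y$ with $Cy^{m_i}=w_i/2$. Then
$$\langle\ell_i\rangle\ge\Delta_iw_i+c\,w_i^{1+1/m_i}. \tag{9}$$
By Proposition 2, the total loss is at least of the order stated in (5).

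*Achievability.* Fix a small $\varepsilon>0$, let $n$ be large, and put $k_0=\lceil\varepsilon n\rceil$. A round offers one session to each link in turn.

The session of link $i$ starts at its next peak and first runs for $\lceil n/\mu_i\rceil$ slots. A counter $k$ then takes the values $k_0,k_0-1,\dots,2$ in successive slots. The link goes to sleep in the first such slot with $R_i\le y_k$, where
$$y_k=\inf\{y:\Pr\{R_i\le y\}\ge2/k\}.$$
That slot is left idle. The session surely ends by $k=2$.

The counter reaches $k$ with probability at most
$$\prod_{j=k+1}^{k_0}\Big(1-\frac2j\Big)=\frac{k(k-1)}{k_0(k_0-1)}.$$
Also, $y_k\le Ck^{-1/m_i}$ and $\Pr\{R_i\le y_k\}\le C/k$. The mean rate in the closing slot is therefore at most
$$Ck_0^{-2}\sum_{k\le k_0}k^{1-1/m_i}\le Cn^{-1/m_i}.$$

Take $N_i=(\lceil n/\mu_i\rceil+k_0)\bar R_i$, so that no accepted session is aborted. We have $\mathbb EV_i\ge n$ and $\lambda\mathbb ET_R\le(\sum_i\rho_i+\lambda H\varepsilon)n+C$. For small $\varepsilon$, Proposition 3 applies and gives $\bar D\le Cn$.

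A round lasts at least $cn$ slots and loses at most $\sum_i(\Delta_i+Cn^{-1/m_i})$ on average. Take $n$ proportional to $D$. The loss per slot tends to zero, so Proposition 1 identifies $\mathcal P(\infty)$, and (5) follows. ∎

### E. Proof of Proposition 4(b)

*Converse.* By part (a), it suffices to consider policies with $\bar D\le D$ and loss $O(1/D)$. By (9), they have $w_1,w_2=O(1/D)$. Label the bits in first-come first-served order, and fix $\varepsilon>0$.

Call a maximal interval in which link $1$ sleeps a *block*. All bits sent on link $2$ in a block are at the relay when the block begins. Blocks in which some bit is sent have frequency at most $w=\min\{w_1,w_2\}$. Cut the bits sent in each block into consecutive *pieces* of size $D/\varepsilon$, with one smaller remainder. The frequency of pieces satisfies
$$\nu\le w+\varepsilon\lambda/D .$$

Call slot $s$ *typical* if, for all $l\ge1$,
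$$\sum_{t=s-l}^{s-1}A_t\le(\lambda+\varepsilon)l+\sqrt D,\qquad 
\sum_{t=s}^{s+l-1}(R_{2,t}-\mu_2)I_{2,t-1}\le\varepsilon l+\sqrt D ,$$
where $A_t=0$ for $t<0$. The second sum is a martingale with bounded increments. By the maximal inequality for exponential supermartingales, a given slot is atypical with probability at most $Ce^{-c\sqrt D}$.

Call a piece *good* if its first bit departs in a typical slot and link $2$ wakes at most $\sqrt D$ times from its first to its last departure slot. Each slot meets at most two pieces. The other pieces therefore have frequency $O(D^{-3/2})$ and carry $o(1)$ bits per slot.

Take a good piece of size $V$ whose first bit departs in slot $s$. At the start of slot $s-l$, at least $V-\sqrt D-(\lambda+\varepsilon)l$ of its bits are in the network. Moreover, $x_{2,t}\le R_{2,t}I_{2,t-1}+\bar R_2J_{2,t}$. At the start of slot $s+l$, at least $V-C\sqrt D-(\mu_2+\varepsilon)l$ of its bits therefore remain. Summing over $l$, the piece contributes at least
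$$\frac12\Big(\frac1{\lambda+\varepsilon}+\frac1{\mu_2+\varepsilon}\Big)\big[(V-C\sqrt D)^+\big]^2$$
to $\sum_t|Q_t|$.

Different pieces contain different bits, and $\nu\sqrt D=o(1)$. Cauchy–Schwarz gives
$$\lambda D\ge\frac12\Big(\frac1{\lambda+\varepsilon}+\frac1{\mu_2+\varepsilon}\Big)\frac{(\lambda-o(1))^2}{w+\varepsilon\lambda/D}.$$
Letting $D\to\infty$ and then $\varepsilon\to0$ yields $\liminf Dw\ge(1+\rho_2)/2$. By (9), the loss is at least $(\Delta_1+\Delta_2)w$.

*Achievability.* Fix $\varepsilon>0$, let $N$ be large, and repeat the following cycle.

1. Sleep until $Q_1\ge N$.
2. Wake link $1$ at its next peak and send at full rate. Once $Q_1$ has dropped to $\sqrt N$ or less, go to sleep in the first slot with $R_1\le\varepsilon$ or $R_1>Q_1$.
3. Do the same with link $2$ and $Q_2$.

A stop caused by $R_i>Q_i$ requires at least $c\sqrt N$ consecutive rates above $\varepsilon$. Each session therefore has conditional mean loss at most $\Delta_i+p_i\varepsilon+o(1)$.

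Let $Y\ge N$ be the value of $Q_1$ when step 2 begins. At that time $Q_2\le\sqrt N$. Apart from waits with geometric tails, each step runs a random walk with nonzero drift until it crosses a level. By Wald's identities and Doob's inequality, the passage times and the paths differ from their linear approximations by $O(\sqrt Y)$ in conditional $L^2$ norm.

In the linear approximation, step 2 moves $Y/(1-\rho_1)$ bits. Step 3 then ends with $Q_1=\alpha Y$, where $\alpha=\rho_2/(1-\rho_1)<1$. The overshoot in step 1 has a bounded second moment. The next value $Y'$ thus satisfies
$$\|Y'-N\|_2\le\alpha\|Y-N\|_2+C\sqrt{N+\|Y-N\|_2},$$
so $\|Y-N\|_2=O(\sqrt N)$ uniformly over the cycles.

Put $V=N/(1-\rho_1)$. For $Y=N$, the linear approximation of $|Q|$ is a sawtooth between $\rho_2V$ and $V$, with period $V/\lambda$. Every actual cycle differs from it by $O(\sqrt N)$ in length, in $L^2$ norm, and by $O(N^{3/2})$ in backlog area, in $L^1$ norm.

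A cycle lasts at least $cN$ slots. Summing these errors over the at most $1+CT/N$ cycles begun by time $T$ gives
$$\lambda\bar D\le(1+o(1))\frac{(1+\rho_2)V}{2},\qquad w_i\le(1+o(1))\frac\lambda V .$$
Choose $N$ so that the resulting bound on $\bar D$ is asymptotic to, and at most, $D$. The loss is then at most $(1+o(1))(\Delta_1+\Delta_2+C\varepsilon)(1+\rho_2)/(2D)$, with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$. ∎

### F. Proof of Proposition 5

For link $i$, put $G=R-A\mathbf 1\{i=1\}$. The function $\theta\mapsto\mathbb E\{e^{\theta G};R>\tau\}$ is convex and is less than $1$ at $\theta=0$. It tends to infinity because $\lambda<\bar R$. Hence $\theta_i$ exists and is unique.

*Achievability.* Use the peak rule as the offered schedule, and end a round at every slot in which no link is offered. The rounds are i.i.d. with geometric tails. Since $\lambda<\lambda_c$, Proposition 3 applies with $n=1$ and gives $\lambda\bar D\le\sum_iN_i+C$.

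By (3), a completed session has zero loss, and an aborted one loses at most $p\bar R$. After the first slot of a session, pair each rate with the arrivals of the preceding slot. This gives i.i.d. copies of $G$. An abort requires their sum to exceed $N_i-\bar R$ while all the rates exceed $\tau$.

The product of the factors $e^{\theta_iG}\mathbf 1\{R>\tau\}$ is a martingale with mean one. An abort therefore has probability at most $e^{-\theta_i(N_i-\bar R)}$. Taking $N_i=z/\theta_i$ with $z=(\lambda D-C)/\sum_i\theta_i^{-1}$ gives delay at most $D$ and loss at most $Ce^{-z}$. This also identifies $\mathcal P(\infty)$.

*Converse.* Fix $z>\lambda/\sum_i\theta_i^{-1}$. Suppose that, for arbitrarily large $D$, some policy has delay at most $D$ and loss at most $e^{-zD}$. Choose $z'<z$ and $\theta_i'>\theta_i$ with $z'\sum_i1/\theta_i'>\lambda$, and put $L_i=z'D/\theta_i'$.

For small $\eta>0$, the positive root $\theta$ of $\mathbb E\{e^{\theta G};R>\tau+\eta\}=1$ satisfies $(1+2\eta)\theta<\theta_i'$. Under the tilted law with density $e^{\theta G}\mathbf 1\{R>\tau+\eta\}$, the variable $G$ has a mean $g>0$, by convexity. Put $n=\lceil(1+\eta)L_i/g\rceil$.

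Consider the event that, in $n$ given consecutive slots, all rates of link $i$ exceed $\tau+\eta$ and
$$L_i+1\le\sum G\le(1+2\eta)L_i .$$
Its tilted probability tends to one. Its true probability is therefore at least $e^{-\theta_i'L_i}=e^{-z'D}$ for large $D$.

Call a slot *exposed* if link $i$ is awake in it and it ends with $Q_i\le L_i$. Suppose the above event occurs in the next $n$ slots. Then the link either goes to sleep and loses at least $p\eta$, or stays awake, leaves at least one unit of rate unused, and loses at least $p$. The event is independent of the past, and each loss is counted at most $n$ times. Exposed slots thus have frequency at most $CDe^{-(z-z')D}$.

Now suppose $Q_{i,t}\le L_i$. Queue $i$ does not decrease while link $i$ sleeps, so there are two cases.

- One of the preceding $\lceil D^2\rceil$ slots was exposed. This has frequency $o(1)$.
- Link $i$ slept throughout those slots, so all their arrivals are still in the network. With probability $1-o(1)$, these arrivals exceed $\lambda D^2/2$. Since $\langle|Q|\rangle\le\lambda D$, Markov's inequality shows that this case also has frequency $o(1)$.

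Hence $\langle Q_i\rangle\ge(1-o(1))L_i$ for every $i$. Summing gives $\langle|Q|\rangle>\lambda D$ for large $D$, a contradiction. ∎

### G. Proof of Proposition 6

**Step 1: A hysteresis rule with the required throughput.** For $a\in\mathbb R$ and $0<h<\bar R$, give the modes the scores
$$\sigma_t(0)=a,\qquad \sigma_t(j)=R_{j,t}-h\mathbf 1\{j\ne s_{t-1}\},\quad j\ge1 .$$
The *base rule* selects a mode of maximal score, breaks ties uniformly, and uses the full rate regardless of the queues. Let $W_0$ and $W_1$ be the mean maximal score when $s_{t-1}=0$ and when $s_{t-1}\ne0$, respectively. We impose
$$\Phi(a,h):=a+W_1-W_0=hP/E. \tag{10}$$

With $S=\max\{a,\max_{j\ne1}R_j-h\}$, we have
$$\Phi(a,h)=a+\mathbb E\min\{h,(R_1-S)^+\}.$$
This function is continuous and lies in $[a,a+h]$. It is strictly increasing in $a$, since its slope is at least $1-\Pr\{a<R<a+h\}>0$. Thus (10) defines a continuous function $a(h)$, and $a(h)\to0$ as $h\to0$.

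For capped links, if $a+h=\bar R$, then (10) is equation (2) with $a$ in place of $\tau$. It follows that
$$a(h)+h<\bar R\qquad\text{for }0<h<h_0:=\bar R-\tau .$$
For uncapped links, put $h_0=\infty$.

On $(0,h_0)$, a sleeping network wakes with positive probability. The only ties of positive probability are between sleeping links at their peak. The total throughput $X(h)$ of the base rule is therefore continuous. As $h\to0$, we have $X(h)\to H\lambda_{\max}$. As $h\to h_0$, we have $X(h)\to H\lambda_c$, for the following reasons.

- For capped links with $\tau>0$, we have $a(h)\to\tau$, and the base rule converges to the peak rule.
- For capped links with $\tau=0$, the wake-up probability is at least $q$. An awake link is left only if its rate is at most $\bar R-h$, which tends to zero. Hence $X(h)\to\mu$.
- For uncapped links, monotonicity gives $\Phi(a,h)\le a^++\mu$. Then (10) forces $a(h)\to\infty$, so $X(h)\to0$.

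Fix $h\in(0,h_0)$ with $X(h)=H\lambda$, and put $a=a(h)$. By symmetry, the base rule gives each link the throughput $\lambda$.

**Step 2: The loss identity.** In this appendix, put $p=E/h$, $I_t=\mathbf 1\{s_t\ne0\}$, $x_t=\sum_ix_{i,t}$ and $R_{0,t}=0$. For any policy, define
$$\ell_t=p\big[\max_j\sigma_t(j)-\sigma_t(s_t)\big]+p\,[R_{s_t,t}-x_t]\ge0 .$$
By (10), the energy in slot $t$ equals
$$px_t+\ell_t+p\big[a+(W_1-W_0)I_t-\max_j\sigma_t(j)\big].$$
Given the past, the maximal score has mean $W_0+(W_1-W_0)I_{t-1}$. The power of any policy with finite delay is therefore $p(H\lambda+a-W_0)$ plus its average loss. It suffices to show that the least average loss at delay $D$ is $\Theta(D^{-2})$.

**Step 3: Converse.** Put
$$Z_t=\sum_i(H+1-i)Q_{i,t}+uI_{t-1},$$
so that $Z_{t+1}-Z_t=HA_t-x_t+u(I_t-I_{t-1})$. Choose the constant $u$ so that this increment has mean zero under the base rule when $I_{t-1}=0$. Since $X(h)=H\lambda$, it then also has mean zero when $I_{t-1}=1$.

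For an arbitrary policy, let $b_t$ and $\bar\ell_t$ be the conditional means of $Z_{t+1}-Z_t$ and $\ell_t$, given the history before slot $t$. Let $x_t^*$ and $I_t^*$ be the decisions of the base rule from the same previous mode. Let $\mathcal B_t$ be the event that the selected score is not maximal. Each rate is within $h$ of its score, and tied modes almost surely have the same rate and the same $I_t$. Hence
$$|x_t-x_t^*|+|I_t-I_t^*|\le C\ell_t+C\mathbf 1\{\mathcal B_t\}.$$

The densities are bounded, so two scores differ by an amount in $(0,y]$ with probability at most $Cy$. The conditional probability of $\mathcal B_t$ is thus at most
$$\inf_{y>0}\{Cy+\bar\ell_t/(py)\}\le C\sqrt{\bar\ell_t}.$$
Since $b_t$ is also bounded, we obtain $b_t^2\le C\bar\ell_t$.

The arrivals are nonconstant and independent of the decision in their slot. The conditional mean of $|Z_{t+1}-Z_t|$ is therefore at least some $c>0$. The function $\chi(y)=e^{-y}-1+y$ is convex, increases on $[0,\infty)$, and satisfies $\chi(y)\ge\chi(|y|)$. Jensen's inequality gives, for large $D$,
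$$\mathbb E\{e^{-Z_{t+1}/D}-e^{-Z_t/D}\mid\text{past}\}\ge e^{-Z_t/D}\Big(-\frac{b_t}{D}+\frac c{D^2}\Big).$$
The left side averages to zero, because $e^{-Z_t/D}$ is bounded. Also $\langle Z\rangle\le CD$, so $\langle e^{-Z/D}\rangle\ge c$. It follows that $\langle|b|\rangle\ge c/D$, and hence $\langle\ell\rangle\ge c\langle b^2\rangle\ge c/D^2$.

**Step 4: Small drifts have quadratic cost.** A *cycle* starts after a slot in mode $1$ and ends with the next slot in mode $1$. Let $e_1,\dots,e_H$ be the unit vectors, and put $e_{H+1}=0$, $d_i=e_{i+1}-e_i$ and $d_0=0$. The *nominal increment* of a cycle is
$$\xi=\sum_t(A_te_1+R_{s_t,t}\,d_{s_t}).$$
Under the base rule, the cycle length has a geometric tail and $\mathbb E\xi=0$. Let $U(j)$ be the mean nominal increment remaining in the cycle after a slot in mode $j$, with $U(1)=0$.

Fix two distinct values of $r$ in $(a^+,\bar R-h)$ and a small $\eta>0$. For links $i\ne j$, a sign, one of these values of $r$, and a small $\varepsilon>0$, modify the base rule in one slot. In the first slot of the cycle whose previous mode is $i$, check whether
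$$|R_i-r|<\eta,\qquad 0<\pm(R_i+h-R_j)<\varepsilon,\qquad R_k<h\quad(k\ne i,j).$$
If so, modes $i$ and $j$ have the two highest scores, and we select the lower one.

This event has probability $\Theta(\varepsilon)$, so the mean loss of score is $O(\varepsilon^2)$. The new value of $\mathbb E\xi$ is that probability times a vector within $C(\eta+\varepsilon)$ of $\pm v(i,j,r)$, where $C$ does not depend on $\eta$ and
$$v(i,j,r)=(r+h)d_j-rd_i+U(j)-U(i).$$
These vectors span $\mathbb R^H$, because
$$v(i,j,r)-v(i,j,r')=(r-r')(d_j-d_i),\qquad v(i,j,r)+v(j,i,r)=h(d_i+d_j).$$

For small fixed $\eta$, the convex hull of the attainable means therefore contains a ball of radius $c\varepsilon$ about zero. By randomizing among the modifications, every sufficiently small $b\in\mathbb R^H$ is attained exactly as $\mathbb E\xi$, with mean loss of score at most $C\|b\|^2$.

Let $\zeta$ be the cycle length plus all arrivals and all rates in the cycle. Its third moment is bounded uniformly over these rules.

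**Step 5: Achievability.** Let an awake link always send at full rate, creating dummy bits when it is short of data. Dummy bits are forwarded like real ones. Let $Y_i$ be queue $i$, including dummy bits, at the start of a cycle. Put $Z_i=Y_i+y_0$, and run the cycle with mean nominal increment
$$b_i=\frac\kappa{Z_i}-\frac1N .$$
The constant $\kappa$ is chosen below. We then take $y_0\ge1$ and $N$ large enough for Step 4 to apply.

Link $i$ creates at most $(\zeta-Y_i)^+$ dummy bits in a cycle. Their conditional mean $\pi_i$ satisfies $0\le\pi_i\le Cy_0^2/Z_i^2$. The change $Z_i'-Z_i$ over the cycle has conditional mean $b_i+\pi_i$ and absolute value at most $\zeta$. Thus
$$\mathbb E\{Z_i'^2-Z_i^2\mid\text{past}\}\le C-2Z_i/N .$$
The average of $\mathbb EZ_i$ over cycles is therefore $O(N)$, and $\mathbb EZ_i^2$ grows at most linearly in the number of cycles.

Next use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. The event $Z_i'<Z_i/2$ has probability at most $C/Z_i^3$, and on it $\log(Z_i'/Z_i)\ge-\log Z_i$. Consequently,
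$$\mathbb E\{\log Z_i'-\log Z_i\mid\text{past}\}\ge\frac{b_i}{Z_i}-\frac{C_0}{Z_i^2}=\frac{\kappa-C_0}{Z_i^2}-\frac1{NZ_i},$$
where $C_0$ depends only on the third-moment bound for $\zeta$.

Take $\kappa=C_0+1$ and average over cycles, writing $\langle\cdot\rangle_{\rm cyc}$. The left side averages to zero, so
$$\langle Z_i^{-2}\rangle_{\rm cyc}\le N^{-1}\langle Z_i^{-1}\rangle_{\rm cyc}\le N^{-1}\langle Z_i^{-2}\rangle_{\rm cyc}^{1/2}.$$
Hence $\langle Z_i^{-2}\rangle_{\rm cyc}\le N^{-2}$.

A dummy bit crosses at most $H$ links. The average loss per cycle is thus at most $C\langle\|b\|^2+\sum_i\pi_i\rangle_{\rm cyc}=O(N^{-2})$. The backlog area of a cycle is at most $\zeta(\sum_iY_i+\zeta)$, whose average is $O(N)$. At most $T$ cycles begin in $T$ slots, so the same bounds hold per slot. Taking $N$ proportional to $D$ completes the proof. ∎

### H. Proof of Proposition 7

Let $\nu$ be the frequency of sub-cycles, and let $\nu_0\le\nu$ be the frequency of those started by the threshold. By Proposition 1, the excess power is at least $(\Delta_1+\Delta_2)\nu$.

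A sub-cycle of size $V$ lasts at least $V/\bar R_1$ slots. Put $\alpha=\lambda/(2\bar R_1)<1/2$. By Chebyshev's inequality, at least $\alpha V$ bits arrive during the sub-cycle, except with probability $C/V$. Apply this along the sizes $N,\alpha N,\alpha^2N,\dots$, down to a large constant. With probability at least $1/2$, a threshold start is followed by at least $c\log N$ sub-cycles, counting itself, before the next threshold start. Hence
$$\nu\ge c\,\nu_0(1+\log N).$$

By Wald's identity, a sub-cycle of size $V$ lasts at most $V/\mu_1+V/\mu_2+C$ slots on average. A wait for the threshold lasts at most $CN$ slots on average. Accounting for all slots gives
$$1\le\rho_1+\rho_2+C\nu+CN\nu_0 .$$
Thus either $\nu\ge c$, which proves the claim, or $\nu_0\ge c/N$.

In the second case, the area bound of Appendix B gives $\lambda D\ge\nu_0N^2/(2\bar R_1)$, so $N\le CD$. Therefore $\nu\ge c(1+\log N)/N\ge c\log D/D$. ∎
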